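# Indefinite Models without Global Agreement: An $\mathcal O(\epsilon^{-3/2})$ Decentralized Newton Method with Local Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether agents that accept or reject their steps independently can attain the complexity of second-order methods on a nonconvex problem. The local objectives have $\rho$-Lipschitz Hessians, their average is bounded below, and the agents start from a common point. The network may vary with time and mixes geometrically with time constant $\tau$. The gradients need not be Lipschitz.

Steps that minimize indefinite models can cancel and prevent consensus. We therefore let each agent track a quadratic model of the average objective and measure curvature by the matrix absolute value. Our main tool is a descent inequality for arbitrary steps. It bounds the total change of the average objective by an initialization error and terms that each agent can evaluate alone. Whatever the pattern of rejections, an average of $\mathcal O(\epsilon^{-3/2})$ accepted trials per agent then yields a locally computed point with gradient norm at most $\epsilon$.

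With known constants, initial gap $\Delta$, and a fixed fraction of accepted trials, the method needs $\mathcal O(\tau\sqrt\rho\,\Delta\epsilon^{-3/2})$ communication rounds after a logarithmic warm-up. This is optimal among zero-respecting algorithms. A local relaxation rule retains the exponent $3/2$ with one exchange per iteration and no knowledge of the problem or network constants. Messages contain a symmetric matrix, and the stationary points found may be saddles.

**Keywords:** Decentralized optimization · Indefinite models · Local rejection · Cubic regularization · Worst-case complexity

**Mathematics Subject Classification:** 90C26 · 90C30 · 90C60

## 1 Introduction

A network of $n$ agents seeks a stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\tag{1}$$

where the possibly nonconvex function $f_i$ is available only to agent $i$. On a single machine, Lipschitz Hessians improve the cost of reaching $\|\nabla f\|\le\epsilon$ from the $\mathcal O(\epsilon^{-2})$ iterations of gradient descent to $\mathcal O(\epsilon^{-3/2})$. Cubic regularization [18, 5] and suitable trust-region (TR) methods [7] attain this order, which is optimal [4]. They make one decision per iteration about one indefinite model.

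Wang [21] showed that a decentralized TR method can converge when each agent makes its own acceptance decision. That analysis needs positive definite models and a stability condition. Its complexity is $\mathcal O(\epsilon^{-2})$, with no proved benefit from curvature. We show that the full second-order exponent is compatible with independent decisions.

There are two obstacles. First, the minimizer of an indefinite model is discontinuous in the model. Agents with nearly identical information can move in opposite directions, so that their predicted reductions never materialize (Example 3.3). Second, disagreement between positions is multiplied by the Hessian before it enters a step. This error is of first order, and it does not cancel in the mean when only some agents accept.

### 1.1 Related Work and the Gap Addressed

Nonconvex gradient tracking [14], its variable-metric forms [23], and the method of [21] have $\mathcal O(\epsilon^{-2})$ guarantees. We retain the order of operations in [21]: each agent forms a relaxed trial, decides whether to apply it, and then mixes and tracks regardless of that decision.

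The closest decentralized second-order results concern convex problems. They include cubic Newton methods [8, 1], a gradient-regularized Newton method [12], and a Newton method with Hessian tracking [15]. The recent analyses [1, 12] recover centralized iteration counts by using a number of consensus rounds per iteration that grows with the required accuracy. A coordinator can also simulate a centralized nonconvex method, but all agents must then adopt one step at every iteration. We know of no earlier $\mathcal O(\epsilon^{-3/2})$ bound for (1) with independent local steps and rejections.

Several of our ingredients are established. The tracked quantities are those of Newton–Raphson consensus [20]. Replacing a Hessian by its absolute value goes back to Greenstadt [11] and underlies saddle-free Newton methods [9, 19]. Estimating whole error sequences in norm follows the small-gain approach of [17].

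Our parameter-free rule is of AdaGrad type [22]. Centralized regularization without function values is analyzed in [10], and adaptive first-order methods over networks are discussed in [6]. The lower bound applies the standard splitting of a chain between agents [2, 16] to the function of [4].

The new steps are a descent inequality for independently chosen increments with indefinite curvature, and the conversion of small convexified steps into stationary points at the optimal rate.

### 1.2 Contributions and Scope

Under Assumptions 2.1 and 2.2 we prove the following.

1. Theorem 3.5 bounds the change of $f$ along the mean iterate by locally computable terms and an initialization error. It holds for arbitrary increments and involves no bound on the Hessians.

2. Theorem 4.2 gives a best-iterate $\mathcal O(\epsilon^{-3/2})$ bound under arbitrary rejections. Only the total number of accepted trials matters. If mixing also holds in the maximum norm, then after a warm-up a single agent can certify that its point is $\epsilon$-stationary for $f$ (Theorem 4.3).

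3. Theorem 4.4 retains the exponent $3/2$ without any condition linking the parameters to the problem or the network. It uses one exchange per iteration, and step sizes are never communicated.

4. With known constants and a fixed acceptance rate, the round and evaluation counts of Corollary 5.1 match the lower bounds of Proposition 5.2 for zero-respecting algorithms, apart from the warm-up.

Compared with [21], we assume Lipschitz Hessians in place of Lipschitz gradients, use a common starting point, and transmit a symmetric matrix. The guarantees concern *reports*, which are points computed locally from the current state and never fed back into the iteration. The accompanying consensus tolerance is $\sqrt{\epsilon/\rho}$. We do not claim second-order stationarity.

Section 2 states the method. Sections 3 and 4 prove the descent inequality and the convergence results. Section 5 treats optimality.

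### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For symmetric $B$, let $|B|=(B^2)^{1/2}$.

An *array* $Z=(Z_1,\dots,Z_n)$ has one vector or matrix per agent, and omitting the agent index denotes the array. The array of increments $d_i^k$ is written $D^k$. An $n\times n$ matrix acts by $(WZ)_i=\sum_jW_{ij}Z_j$. We put $J=\mathbf 1\mathbf 1^{\mathsf T}/n$, $\bar Z=n^{-1}\sum_iZ_i$, and $Z_\perp=(I-J)Z$. For an array and a sequence of arrays, respectively,

$$\|Z\|_p=\Big(\frac1n\sum_i\|Z_i\|^p\Big)^{1/p},\qquad |||Z|||_p=\Big(\sum_{k\ge0}\|Z^k\|_p^p\Big)^{1/p},$$

with suprema when $p=\infty$.

## 2 The Model-Tracked Iteration

**Assumption 2.1 (Lipschitz Hessians).** *Each $f_i$ is twice continuously differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\rho\|x-x'\|$ for some $\rho>0$. All agents start at $x^0$, and $f(x^0)-\inf f\le\Delta<\infty$.*

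Let $W_k$ be the mixing matrix of iteration $k$. Put $\Phi_{k,t}=W_{k-1}\cdots W_t$ and $\Phi_{t,t}=I$.

**Assumption 2.2 (Geometric mixing).** *We have $W_k\mathbf 1=\mathbf 1$ and $\mathbf 1^{\mathsf T}W_k=\mathbf 1^{\mathsf T}$. For some $\tau\ge2$ and $q=1-1/\tau$,*

$$\|(\Phi_{k,t}-J)Z\|_p\le4q^{k-t}\|Z\|_p\tag{2}$$

*for all $k\ge t$, all arrays $Z$, and $p\in\{3/2,2,3\}$.*

Individual rounds may be directed or disconnected. Lemma 3.1 derives (2) from the usual spectral condition.

Agent $i$ stores a base point $x_i^k$ and an affine model $\ell_i^k$ of $\nabla f$. It also forms the linearization $T_i^k$ of its own gradient:

$$\ell_i^k(x)=y_i^k+B_i^k(x-x_i^k),\qquad T_i^k(x)=\nabla f_i(x_i^k)+\nabla^2f_i(x_i^k)(x-x_i^k).$$

Given increments $d_i^k$, the agents update

$$x_i^{k+1}=\sum_j(W_k)_{ij}(x_j^k+d_j^k),\qquad \ell_i^{k+1}=\sum_j(W_k)_{ij}\ell_j^k+T_i^{k+1}-T_i^k.\tag{3}$$

The second equation is an identity between affine maps. Both updates require one exchange of $x_j^k+d_j^k$, $y_j^k-B_j^kx_j^k$, and $B_j^k$. The matrices $B_i^k$ are symmetric and may be indefinite.

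For a weight $\sigma_i^k>0$, the local trial is

$$u_i^k=\operatorname*{argmin}_u\Big\{(y_i^k)^{\mathsf T}u+\tfrac12u^{\mathsf T}|B_i^k|u+\tfrac13\sigma_i^k\|u\|^3\Big\}.\tag{4}$$

The agent applies $d_i^k=\alpha_i^ku_i^k$ with $\alpha_i^k\ge0$. The choice $\alpha_i^k=0$ is a rejection. With $\mu_i^k=\sigma_i^k\|u_i^k\|$, its report is

$$z_i^k=x_i^k+s_i^k,\qquad s_i^k=-\big((B_i^k)^2+(\mu_i^k)^2I\big)^{-1}B_i^ky_i^k,\tag{5}$$

where $s_i^k=0$ if $y_i^k=0$.

> **Algorithm 1** Model-tracked Newton method with local acceptance
>
> Initialize $x_i^0=x^0$ and $\ell_i^0=T_i^0$.
>
> For $k=0,1,\dots$, each agent $i$ performs the following steps.
>
> 1. Choose $\sigma_i^k$, solve (4), and record the report (5).
> 2. Choose $\alpha_i^k\ge0$ and set $d_i^k=\alpha_i^ku_i^k$.
> 3. Exchange with its neighbors and apply (3).

Of the initial models, the analysis uses only $\bar\ell^0=\bar T^0$. They may therefore be mixed for some rounds before the first iteration.

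**Relation to a trust region.** The trial minimizes the convex quadratic part of (4) over the ball of radius $\|u_i^k\|$, with multiplier $\mu_i^k$. For a nonzero tracker, the accepted inverse block is $\alpha_i^k(|B_i^k|+\mu_i^kI)^{-1}$, which has the form studied in [21].

**Why the report differs from the step.** If the Hessian is large, a short trial does not imply a small gradient at the base point. The report removes the gradient components of large curvature by a Newton correction. It uses the signed matrix, so it moves uphill along directions of negative curvature.

**Lemma 2.3 (Mean tracking and local relations).** *For arbitrary increments, $\bar\ell^k=\bar T^k$ and $\bar x^{k+1}=\bar x^k+\bar d^k$. With indices suppressed, (4) and (5) satisfy*

$$w:=-y^{\mathsf T}u=u^{\mathsf T}|B|u+\sigma\|u\|^3,\qquad \|s\|\le2\|u\|,\qquad \|y+Bs\|\le2\sigma\|u\|^2.\tag{6}$$

*Proof.* Averaging (3) gives the first two identities. Problem (4) is strictly convex, with optimality condition $y=-(|B|+\mu I)u$. This gives the formula for $w$.

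If $y=0$, then $u=s=0$. Otherwise $\mu>0$, and

$$s=(B^2+\mu^2I)^{-1}B(|B|+\mu I)u,\qquad y+Bs=-\mu^2(B^2+\mu^2I)^{-1}(|B|+\mu I)u.$$

For each eigenvalue $b$ of $B$, both $|b|(|b|+\mu)$ and $\mu(|b|+\mu)$ are at most $2(b^2+\mu^2)$. The two bounds follow. □

## 3 Geometry of Accepted Steps

Throughout this section the increments in (3) are arbitrary.

### 3.1 Communication and Tracking Errors

**Lemma 3.1 (Sufficient mixing conditions).** *Let every $W_k$ be nonnegative and doubly stochastic.*

*(a) Suppose that $\|(\Phi_{t+m,t}-J)Z\|_p\le\frac12\|Z\|_p$ for all $t$ and $Z$, where $m\ge1$. Then (2) holds for this $p$ with $\tau=2m$.*

*(b) Suppose that $\|\Phi_{t+b,t}-J\|\le\beta<1$ for all $t$, where $b\ge1$. For either $\kappa=n$ or $\kappa=d$, Assumption 2.2 holds with*

$$\tau=2b\left\lceil\frac{3\log(2\kappa)}{1-\beta}\right\rceil.$$

*For $\kappa=n$, (2) also holds with $p=\infty$.*

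*Proof.* By Jensen's inequality, each $\Phi_{k,t}-J$ has norm at most $2$ on every array space. Moreover, $(\Phi_{k,s}-J)(\Phi_{s,t}-J)=\Phi_{k,t}-J$. In (a), the norm after $j$ rounds is therefore at most

$$2\cdot2^{-\lfloor j/m\rfloor}\le4\cdot2^{-j/m}\le4\big(1-\tfrac1{2m}\big)^j.$$

For (b), take $m=\tau/2$ and $P=\Phi_{t+m,t}-J$, so that $\|P\|\le(2\kappa)^{-3}$. If $\kappa=n$, the absolute row and column sums of $P$ are at most $\sqrt n\,\|P\|\le1/2$. Schur's test then verifies (a) for every $p$.

If $\kappa=d$, interpolate between $p=2$ and $p\in\{1,\infty\}$. The Riesz–Thorin theorem bounds the norm of $P$ on scalar arrays by $2^{1/3}(2d)^{-2}$ for $p\in\{3/2,2,3\}$. Applying this bound to each of the at most $d^2$ entries gives a norm of at most $2^{1/3}/4<1/2$. □

In particular, $\tau$ can be chosen independently of $n$.

Put $H_k=\nabla^2f(\bar x^k)$. The consensus, Hessian, and gradient errors are

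$$c_i^k=x_i^k-\bar x^k,\qquad E_i^k=B_i^k-H_k,\qquad e_i^k=y_i^k-\nabla f(\bar x^k)-H_kc_i^k.\tag{7}$$

The term $H_kc_i^k$ is excluded from $e_i^k$ and is treated in Section 3.3. Initial disagreement is measured by the length

$$\nu_p=\max\Big\{\|B_\perp^0\|_p/\rho,\ \big(\|y_\perp^0\|_{p/2}/\rho\big)^{1/2}\Big\}.$$

**Lemma 3.2 (Tracking errors).** *Let Assumptions 2.1 and 2.2 hold. Take $p=3$, or take $p=\infty$ if (2) also holds for that exponent. Suppose that $\delta=|||D|||_p<\infty$, and put $\lambda=\max\{\tau\delta,\nu_p\}$. Then*

$$|||c|||_p\le4\lambda,\qquad |||E|||_p\le40\tau\rho\lambda,\qquad |||e|||_{p/2}\le380\tau\rho\lambda^2.\tag{8}$$

*Proof.* Since the initial points coincide,

$$c^k=\sum_{t<k}(\Phi_{k,t}-J)D^t.\tag{9}$$

Young's convolution inequality and $\sum_{j\ge1}q^j=\tau-1$ give $|||c|||_p\le4(\tau-1)\delta$. Hence the sequence of arrays $(\bar d^k-c_i^k)_i$ has norm at most $4\lambda$. The sequence $(x_i^{k+1}-x_i^k)_i$ has norm at most $8\lambda$.

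We use the following consequence of (2) twice. Suppose that

$$Z^{k+1}=W_k(Z^k+F^k)+(I-J)U^k,$$

where $Z^0$ and every $F^k$ have mean zero. Unrolling the recursion and applying Young's inequality gives, for $r\in\{p,p/2\}$,

$$|||Z|||_r\le4\tau\big(\|Z^0\|_r+|||F|||_r+|||U|||_r\big).\tag{10}$$

First take $Z^k=B_\perp^k$. Here $F=0$ and $U_i^k=\nabla^2f_i(x_i^{k+1})-\nabla^2f_i(x_i^k)$, so

$$|||B_\perp|||_p\le4\tau(\rho\lambda+8\rho\lambda)=36\tau\rho\lambda.$$

Mean tracking gives $\|\bar B^k-H_k\|\le\rho\|c^k\|_p$. This proves the bound on $E$.

Next take $Z_i^k=M_i^k:=(\ell_i^k-\bar\ell^k)(\bar x^k)$. Evaluating (3) at $\bar x^{k+1}$ gives the recursion with

$$F_i^k=(B_i^k-\bar B^k)\bar d^k,\qquad U_i^k=(T_i^{k+1}-T_i^k)(\bar x^{k+1}).$$

Comparing both linearizations with $\nabla f_i(\bar x^{k+1})$ yields

$$\|U_i^k\|\le\tfrac\rho2\big(\|c_i^{k+1}\|^2+\|\bar d^k-c_i^k\|^2\big).$$

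Thus $|||U|||_{p/2}\le16\rho\lambda^2$. Hölder's inequality gives $|||F|||_{p/2}\le36\tau\rho\lambda\delta\le36\rho\lambda^2$. Since $M^0=y_\perp^0$, (10) implies $|||M|||_{p/2}\le212\tau\rho\lambda^2$.

Finally,

$$e_i^k=M_i^k+\big[\bar T^k(\bar x^k)-\nabla f(\bar x^k)\big]+E_i^kc_i^k.$$

The bracket has norm at most $\frac\rho2\|c^k\|_p^2$. The three terms therefore contribute at most $212\tau\rho\lambda^2$, $8\rho\lambda^2$, and $160\tau\rho\lambda^2$. □

### 3.2 Indefinite Models and the Absolute Value

**Example 3.3 (Signed models prevent consensus).** Take $n=2$, $d=1$, $x^0=0$, and

$$f(x)=-\tfrac12x^2+\tfrac16\max\{|x|-6,0\}^3,\qquad f_{1,2}(x)=f(x)\mp x,\qquad W_k=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

Replace $|B_i^k|$ by $B_i^k$ in (4). Fix any $\sigma\ge1$ and $\alpha\in(0,1]$, and accept every trial.

Suppose that $x_1^j=-x_2^j=t_j\in[0,3]$ for $j\le k$. Then $\ell_{1,2}^k(x)=-x\mp2^{-k}$. The trials are $\pm u$, where $u>0$ solves $\sigma u^2=u+t_k+2^{-k}$. It follows that $1/\sigma\le u\le3$, and

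$$t_{k+1}=\tfrac12(t_k+\alpha u)\in\big[\alpha/(2\sigma),\,3\big].$$

By induction, the mean stays at zero and the agents never reach consensus. This happens although every local Taylor remainder vanishes and both models converge to the exact one.

The absolute value removes the choice of sign, but $B\mapsto|B|$ is not Lipschitz in the spectral norm uniformly in the dimension [13]. An order comparison is enough for our purpose.

**Lemma 3.4 (Comparison of absolute values).** *For symmetric matrices $H$ and $B$,*

$$|H|\preceq\sqrt2\,\big(|B|+\|H-B\|I\big).$$

*Proof.* Put $\gamma=\|H-B\|$. Since $\|Hv\|^2\le2\|Bv\|^2+2\gamma^2\|v\|^2$ for every $v$,

$$H^2\preceq2(B^2+\gamma^2I)\preceq2(|B|+\gamma I)^2.$$

The square root preserves the order of positive semidefinite matrices [3, Chapter V]. □

### 3.3 A Descent Inequality with Local Terms

**Theorem 3.5 (Local terms control global descent).** *Under Assumptions 2.1 and 2.2, arbitrary increments in (3) satisfy, for every $K\ge1$,*

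$$f(\bar x^K)-f(x^0)\le625\rho\nu_3^3+\sum_{k<K}\frac1n\sum_{i=1}^n\Big[(y_i^k)^{\mathsf T}d_i^k+6\tau(d_i^k)^{\mathsf T}|B_i^k|d_i^k+625\rho\tau^3\|d_i^k\|^3\Big].\tag{11}$$

*Proof.* We may set $D^k=0$ for $k\ge K$, since this changes no term of (11). Let $\delta_k=\|D^k\|_3$, and take $\delta$ and $\lambda$ from Lemma 3.2 with $p=3$. Define

$$P_t=\frac1n\sum_i(d_i^t)^{\mathsf T}|B_i^t|d_i^t,\qquad Q_{k,t}=\frac1n\sum_i(d_i^t)^{\mathsf T}|H_k|d_i^t.$$

By convexity, $(\bar d^k)^{\mathsf T}H_k\bar d^k\le Q_{k,k}$. Taylor's inequality and (7) therefore give

$$f(\bar x^{k+1})-f(\bar x^k)\le\frac1n\sum_i\big(y_i^k-e_i^k-H_kc_i^k\big)^{\mathsf T}d_i^k+\tfrac12Q_{k,k}+\tfrac\rho6\delta_k^3.\tag{12}$$

After summation over $k$, the terms containing $e_i^k$ contribute at most $|||e|||_{3/2}\,\delta\le380\rho\lambda^3$. The last term contributes at most $\rho\lambda^3$.

For the remaining error, use $|c^{\mathsf T}H_kv|\le\||H_k|^{1/2}c\|\,\||H_k|^{1/2}v\|$. Multiplication of every entry by $|H_k|^{1/2}$ commutes with mixing. Hence (9) and (2), with $p=2$, imply

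$$\Big|\frac1n\sum_i(c_i^k)^{\mathsf T}H_kd_i^k\Big|\le4\sum_{t<k}q^{k-t}\sqrt{Q_{k,t}Q_{k,k}}\le2\sum_{t<k}q^{k-t}(Q_{k,t}+Q_{k,k}).\tag{13}$$

We now charge each increment to the matrix held by its own agent when it was chosen. For $t\le k$,

$$\|H_k-B_i^t\|\le\|E_i^t\|+\rho\sum_{j=t}^{k-1}\delta_j.$$

Lemma 3.4 and Hölder's inequality give

$$Q_{k,t}\le\sqrt2\Big(P_t+\|E^t\|_3\,\delta_t^2+\rho\,\delta_t^2\sum_{j=t}^{k-1}\delta_j\Big).\tag{14}$$

For fixed $t$, the coefficients of $Q_{k,t}$, $k\ge t$, in (12) and (13) sum to at most $\frac12+4(\tau-1)\le4\tau$. The first two terms of (14) thus contribute at most

$$6\tau\sum_tP_t+6\tau\,|||E|||_3\,\delta^2\le6\tau\sum_tP_t+240\rho\lambda^3.$$

Hölder's inequality also gives $\sum_t\delta_t^2\delta_{t+j}\le\delta^3$ for every $j\ge0$. The last term of (14) consequently contributes at most

$$2\sqrt2\,\rho\delta^3\sum_{m\ge1}mq^m\le3\rho\tau^2\delta^3\le3\rho\lambda^3.$$

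The error terms total less than $625\rho\lambda^3$. Since $\lambda^3\le\tau^3\delta^3+\nu_3^3$, this proves (11). □

**A local acceptance test.** Given $\rho$ and $\tau$, agent $i$ can evaluate its bracket in (11) for any proposed step. If each agent applies only steps with a nonpositive bracket, then $f(\bar x^K)\le f(x^0)+625\rho\nu_3^3$ for every $K$. The guarantee is cumulative and does not assert a decrease at each iteration.

**The absolute value is needed.** Suppose that $|B|$ in (11) is replaced by $B$ or by its positive part. In Example 3.3, each bracket with $k\ge1$ is then at most $-\alpha^2/(2\sigma^2)+\mathcal O(\alpha^3)$, uniformly in $k$. For small $\alpha$ the right side tends to $-\infty$, while the left side is zero. No other choice of nonnegative constants repairs this.

## 4 Convergence with Local Rejections

### 4.1 Residuals and the Convergence Theorem

We measure the stationarity and agreement of a report together:

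$$r_i^k=\|\nabla f(z_i^k)\|+\rho\|z_i^k-\bar x^k\|^2.$$

The gradient is that of the average objective.

This residual also controls averages of reports. Let $\hat z=\sum_i\pi_iz_i^k$ be a convex combination. When each $\nabla f(z_i^k)$ is expanded about $\hat z$, the linear terms cancel in the weighted sum. Therefore

$$\|\nabla f(\hat z)\|\le\sum_i\pi_i\Big(\|\nabla f(z_i^k)\|+\tfrac\rho2\|z_i^k-\hat z\|^2\Big)\le\sum_i\pi_ir_i^k.\tag{15}$$

**Lemma 4.1 (Residual of a report).** *In the setting of Lemma 3.2,*

$$r_i^k\le(2\sigma_i^k+16\rho\tau)\|u_i^k\|^2+\xi_i^k,\qquad\text{where }\ \xi_i^k\ge0,\quad |||\xi|||_{p/2}\le900\tau\rho\lambda^2.\tag{16}$$

*Proof.* Suppress the indices. We have $z-\bar x=c+s$, and (7) gives

$$\nabla f(\bar x)+H(c+s)=y+Bs-e-Es.$$

Taylor's inequality and (6) yield

$$r\le2\sigma\|u\|^2+\|e\|+2\|E\|\|u\|+3\rho\|c\|^2+12\rho\|u\|^2.$$

Use $2\|E\|\|u\|\le\|E\|^2/(4\rho\tau)+4\rho\tau\|u\|^2$, and set

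$$\xi=\|e\|+\frac{\|E\|^2}{4\rho\tau}+3\rho\|c\|^2.$$

By (8), $|||\xi|||_{p/2}\le(380+400+48)\tau\rho\lambda^2$. □

From now on, put $\Delta_0=\Delta+625\rho\nu_3^3$.

**Theorem 4.2 (Convergence with arbitrary local decisions).** *Let Assumptions 2.1 and 2.2 hold. Suppose that the agents choose, in any manner,*

$$9\rho\tau\le\sigma_i^k\le\sigma_{\max},\qquad 0\le\alpha_i^k\le\frac1{12\tau}.\tag{17}$$

*Then Algorithm 1 satisfies*

$$\sum_{k\ge0}\frac1n\sum_i\alpha_i^kw_i^k\le2\Delta_0,\qquad \sum_{k\ge0}\frac1n\sum_i\alpha_i^k(r_i^k)^{3/2}\le25\sqrt{\sigma_{\max}}\,\Delta_0.\tag{18}$$

*Proof.* Condition (17) gives $6\tau\alpha\le1/2$ and $625\rho\tau^3\alpha^2\le\sigma/2$. By (6), each bracket in (11) is at most $-\alpha w/2$. The lower bound on $f$ proves the first inequality in (18).

Next, $\|d_i^k\|^3\le\alpha_i^kw_i^k/(1296\rho\tau^3)$. Hence $\rho\tau^3|||D|||_3^3\le\Delta_0/648$, and Lemma 3.2 applies with $\rho\lambda^3\le\Delta_0/625$.

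We have $2\sigma+16\rho\tau\le4\sigma$ and $\sigma\|u\|^3\le w$. Thus (16) implies

$$(r_i^k)^{3/2}\le\sqrt2\,\big(8\sqrt{\sigma_{\max}}\,w_i^k+(\xi_i^k)^{3/2}\big).$$

The error terms satisfy

$$\sum_k\frac1n\sum_i\alpha_i^k(\xi_i^k)^{3/2}\le\frac{(900\tau\rho)^{3/2}\lambda^3}{12\tau}\le3.6\sqrt{\rho\tau}\,\Delta_0\le1.2\sqrt{\sigma_{\max}}\,\Delta_0.$$

The second inequality in (18) follows because $\sqrt2\,(16+1.2)<25$. □

**Iteration complexity.** Let $a_i^k\in\{0,1\}$ be arbitrary acceptance indicators, and take

$$\sigma_i^k=9\rho\tau,\qquad \alpha_i^k=\frac{a_i^k}{12\tau}.\tag{19}$$

Write $A_K=\frac1n\sum_{k<K}\sum_ia_i^k$ for the average number of accepted trials per agent. Following [21], call an iteration *productive* if some agent accepts. At such an iteration, let $R_k$ be the mean of $r_i^k$ over the accepting agents. If $A_K>0$, then (18) and Jensen's inequality give

$$\min_{k<K,\ k\text{ productive}}R_k\le\Big(\frac{900\,\tau^{3/2}\sqrt\rho\,\Delta_0}{A_K}\Big)^{2/3}.\tag{20}$$

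By (15), the same bound holds for the gradient at the mean of the accepted reports of that iteration. No individual acceptance window is required, and some agents may reject forever.

### 4.2 A Local Stopping Test

A best-iterate bound does not identify the good report. With capped increments, an agent can recognize one from its own trial.

**Theorem 4.3 (Certification by a single agent).** *Let Assumptions 2.1 and 2.2 hold, with (2) valid also for $p=\infty$. Given $\epsilon>0$, put $\lambda_\epsilon=\sqrt{\epsilon/(1800\rho\tau)}$ and suppose that $\nu_\infty\le\lambda_\epsilon$. For arbitrary $a_i^k\in\{0,1\}$, take*

$$\sigma_i^k=9\rho\tau,\qquad \alpha_i^k=\frac{a_i^k}{\tau\max\{12,\ \|u_i^k\|/\lambda_\epsilon\}}.$$

*Then, for every $i$ and $k$,*

$$\|u_i^k\|\le5\lambda_\epsilon\quad\Longrightarrow\quad r_i^k\le\epsilon.\tag{21}$$

*Some agent passes this test at an iteration $k<K$ whenever $A_K>1700\,\tau^{3/2}\sqrt\rho\,\Delta_0\epsilon^{-3/2}$.*

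*Proof.* Every increment has norm at most $\lambda_\epsilon/\tau$. Lemma 4.1 with $p=\infty$ gives

$$r_i^k\le34\rho\tau\|u_i^k\|^2+900\rho\tau\lambda_\epsilon^2,$$

which proves (21).

An accepted trial that fails the test has $\alpha\|u\|\ge5\lambda_\epsilon/(12\tau)$ and $\sigma\|u\|^2\ge\epsilon/8$. Hence $\alpha w\ge5\epsilon\lambda_\epsilon/(96\tau)$. The parameters satisfy (17). If all tests before iteration $K$ fail, the first inequality in (18) gives

$$A_K\le\frac{192\,\tau\Delta_0}{5\epsilon\lambda_\epsilon}\le1700\,\tau^{3/2}\sqrt\rho\,\Delta_0\epsilon^{-3/2}.\qquad\square$$

### 4.3 Parameter Selection without Problem or Network Constants

Condition (17) involves $\rho$ and $\tau$. Because (11) separates over agents, each agent can instead regulate its steps from its own history. Fix any $\sigma,\eta>0$, for example $\sigma=\eta=1$, and set

$$\sigma_i^k=\sigma,\qquad S_i^k=\sum_{t\le k}a_i^tw_i^t,\qquad \alpha_i^k=\frac{a_i^k}{\sqrt{1+S_i^k/\eta}}.\tag{22}$$

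The rule is explicit, since $w_i^k$ does not depend on $\alpha_i^k$.

**Theorem 4.4 (Convergence without a stability condition).** *Let Assumptions 2.1 and 2.2 hold, and use (22) with arbitrary $a_i^k\in\{0,1\}$. Define*

$$\Gamma=\frac{2\Delta_0}\eta+24\tau\log(24\tau)+\frac{2500\rho\tau^3}\sigma,$$

$$C_*=3(2\sigma+16\rho\tau)^{3/2}\frac{\eta\Gamma^2}\sigma+3(900\rho\tau)^{3/2}\Big(\nu_3^3+\frac{2\tau^3\eta}\sigma\Big).$$

*Then the sums $\Lambda_i=\sum_{k\ge0}a_i^k(r_i^k)^{3/2}$ satisfy*

$$\Big(\frac1n\sum_i\Lambda_i^{1/2}\Big)^2\le C_*.\tag{23}$$

*Proof.* Fix $K$ and put $\Gamma_i=(1+S_i^{K-1}/\eta)^{1/2}$. Monotonicity of $S_i^k$ gives

$$\sum_{k<K}\alpha_i^kw_i^k\ge\frac{S_i^{K-1}}{\Gamma_i}\ge\eta(\Gamma_i-1).$$

Comparison with the integrals of $(1+s/\eta)^{-1}$ and $(1+s/\eta)^{-3/2}$ gives

$$\sum_{k<K}(\alpha_i^k)^2w_i^k\le2\eta\log\Gamma_i,\qquad \sum_{k<K}(\alpha_i^k)^3w_i^k\le2\eta.\tag{24}$$

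Insert these estimates in (11), using $u^{\mathsf T}|B|u\le w$ and $\|u\|^3\le w/\sigma$. After division by $\eta$,

$$\frac1n\sum_i\big(\Gamma_i-1-12\tau\log\Gamma_i\big)\le\frac{\Delta_0}\eta+\frac{1250\rho\tau^3}\sigma.$$

Concavity of the logarithm gives $12\tau\log\Gamma_i\le\Gamma_i/2+12\tau(\log(24\tau)-1)$. Hence $n^{-1}\sum_i\Gamma_i\le\Gamma$. Let $K\to\infty$, and write $\Gamma_i$ for the monotone limits.

By (24), $|||D|||_3^3\le2\eta/\sigma$. Lemma 4.1 therefore applies with $\lambda^3\le\nu_3^3+2\tau^3\eta/\sigma$. Put $\Xi_i=\sum_k(\xi_i^k)^{3/2}$. Since $\sum_ka_i^k\|u_i^k\|^3\le\eta\Gamma_i^2/\sigma$, we obtain

$$\Lambda_i\le\sqrt2\Big((2\sigma+16\rho\tau)^{3/2}\frac{\eta\Gamma_i^2}\sigma+\Xi_i\Big),\qquad \frac1n\sum_i\Xi_i\le(900\rho\tau)^{3/2}\lambda^3.$$

Take square roots and average over $i$, applying Jensen's inequality to $\Xi_i^{1/2}$. Squaring and using $2\sqrt2<3$ proves (23). □

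Among its first $m$ accepted reports, agent $i$ therefore has one with residual at most $(\Lambda_i/m)^{2/3}$. Every agent satisfies $\Lambda_i\le n^2C_*$, and at least half of them satisfy $\Lambda_i\le4C_*$. Also $n^{-1}\sum_i\Lambda_i\le nC_*$, so (20) holds with numerator $nC_*$. We do not claim that these constants are optimal.

**Corollary 4.5 (Limit points).** *Under Assumptions 2.1 and 2.2, with either (19) or (22), the arrays $D^k,c^k,E^k,e^k$ tend to zero, and $r_i^k\to0$ along accepted trials. If productive iterations recur with bounded gaps, every accumulation point of $(x_1^k,\dots,x_n^k)$ is $(x^*,\dots,x^*)$ with $\nabla f(x^*)=0$.*

*Proof.* Both proofs above give $|||D|||_3<\infty$. The limits follow from (8), (18), and (23).

Suppose that $\bar x^{k_j}\to x^*$. Choose an accepted trial within a bounded number of iterations after each $k_j$. The intervening movement of the mean tends to zero, as does the residual of that trial. Its report therefore tends to $x^*$, with gradient tending to zero. □

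## 5 Optimal Round Complexity

With one exchange per iteration, (20) contains the factor $\tau^{3/2}$. If $\tau$ is known, grouping exchanges reduces it to $\tau$. The size of a group does not depend on the accuracy.

**Corollary 5.1 (Rounds and evaluations).** *Let Assumptions 2.1 and 2.2 hold, with $\rho$, $\tau$, and a bound $\nu\ge\nu_3$ known. Use $\lceil\tau\rceil$ exchanges per iteration, and use (19) with $\tau$ replaced by $2$. Suppose that $A_K\ge\lfloor K/T_{\rm acc}\rfloor$ for all $K$.*

*After mixing the initial models for $\mathcal O(\tau\log(2+\rho\nu^2/\epsilon))$ rounds, the method reaches $R_k\le\epsilon$ within*

$$\mathcal O\big(T_{\rm acc}(1+\sqrt\rho\,\Delta\epsilon^{-3/2})\big)$$

*gradient and Hessian evaluations per agent and*

$$\mathcal O\big(\tau T_{\rm acc}(1+\sqrt\rho\,\Delta\epsilon^{-3/2})\big)$$

*further communication rounds. The implied constants are absolute. If (2) also holds for $p=\infty$ and $\nu\ge\nu_\infty$, the method of Theorem 4.3, grouped in the same way, certifies a report within the same bounds.*

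*Proof.* Since $q^{\lceil\tau\rceil}\le1/2$, the grouped matrices satisfy (2) with time constant $2$.

Once $4q^{k_0}\le1$, mixing the initial models for $k_0$ rounds multiplies $\nu_p$ by at most $(4q^{k_0})^{1/2}$. The stated warm-up thus reduces it to at most $\sqrt{\epsilon/(3600\rho)}$. Then $\Delta_0\le\Delta+\epsilon^{3/2}/\sqrt\rho$. Apply (20) or Theorem 4.3. □

The hypothesis on $A_K$ holds, for example, if each agent accepts at least once in every $T_{\rm acc}$ consecutive iterations.

For the lower bound, let $x^0=0$. An agent *discovers* a coordinate when it indexes a nonzero entry of a gradient or Hessian that the agent evaluates. Messages pass on all discovered coordinates. An algorithm is *zero-respecting* if each agent's queries and outputs are supported on its discovered coordinates [4]. Local work and message length are unrestricted. Algorithm 1 belongs to this class.

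**Proposition 5.2 (Matching lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\tau\ge2$ be an even integer and suppose that $\sqrt\rho\,\Delta\epsilon^{-3/2}\ge c_0$. Then there are a dimension and a two-agent instance satisfying Assumptions 2.1 and 2.2, including (2) for $p=\infty$, on which every zero-respecting algorithm needs at least*

$$c_1\tau\sqrt\rho\,\Delta\epsilon^{-3/2}\ \text{ rounds}\qquad\text{and}\qquad c_1\sqrt\rho\,\Delta\epsilon^{-3/2}\ \text{ evaluations per agent}$$

*to output a point with $\|\nabla f\|\le\epsilon$.*

*Proof.* We use the following facts from [4, Lemmas 1–3]. There is a smooth function $h:\mathbb R^2\to\mathbb R$ with bounded third derivatives and $h(s,t)=0$ for $|s|\le1/2$. With the convention $v_0=1$, the function

$$F(v)=\sum_{j=1}^dh(v_{j-1},v_j)$$

satisfies $F(0)-\inf F\le12d$, and $\|\nabla F(v)\|>1$ whenever $v_d=0$.

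Let $F_1$ and $F_2$ contain the odd and even terms, respectively. Within each sum, distinct terms use disjoint coordinates. Both Hessians are therefore Lipschitz with an absolute constant $L_0$. Put

$$\theta=\sqrt{2L_0\epsilon/\rho},\qquad f_i(x)=2\epsilon\theta F_i(x/\theta),\qquad d=\lfloor\Delta/(12\epsilon\theta)\rfloor.$$

Assumption 2.1 holds, and $\|\nabla f(x)\|>\epsilon$ whenever the last coordinate of $x$ vanishes.

Take $W_k=J$ when $\tau/2$ divides $k+1$, and let no messages pass otherwise, so that $W_k=I$. Lemma 3.1(a) verifies (2).

Suppose that all discovered coordinates lie in $\{1,\dots,j\}$. Terms of index at least $j+2$ vanish near every admissible query. Thus only the owner of term $j+1$ can discover coordinate $j+1$. That agent does not own term $j+2$ and cannot advance further before an exchange.

Discovering coordinate $d$ consequently takes at least $(d-1)\tau/2$ rounds and $\lfloor d/2\rfloor$ evaluations by each agent. □

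## 6 Conclusions

Independent acceptance decisions are compatible with the optimal second-order complexity for first-order stationarity. Tracking quadratic models makes the error in the tracked gradient model quadratic in the increments. The remaining first-order error, caused by unequal positions, can be charged to local terms through the matrix absolute value. A local Newton correction then turns a short trial into an approximate stationary point of the average objective. The same descent inequality supports arbitrary rejections, a local stopping test, and a relaxation rule that uses no problem or network constants.

Our results leave open whether a parameter-free rule can also attain the optimal dependence on $\rho$, $\Delta$, and $\tau$. They do not cover compressed Hessian messages, noisy derivatives, or escape from saddle points.
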